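# Optimal $\mathcal H$-Consistency Bounds for Convex Deferral and Abstention Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer with $n$ classes and $n_e$ experts relies on surrogate losses, whose quality is measured by $\mathcal H$-consistency bounds. The constants in such a bound can be changed by rescaling the loss, so bounds must be compared at equal scale. For every convex rate, we construct an explicit convex surrogate that attains it, and we prove a lower bound on the scale of all convex surrogates that do. The two bounds coincide for multi-class classification and for two-stage deferral. For single-stage deferral with $n\ge5$, they differ by a factor of at most three.

In particular, the normalized constant of linear bounds for single-stage deferral drops from order $n+n_e$ to $\ln n+n_e/e+3$, which is the optimal order. A bound of the form $z\ln^2(e/z)$ holds with no dependence on $n$. Both results extend to smooth losses. For predictor-rejector abstention, we give a jointly convex surrogate with a linear bound, valid for every cost and every number of classes.

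## 1 Introduction

A prediction system can pass difficult inputs to human experts or larger models, or decline to answer them. The resulting loss is discontinuous, so training minimizes a surrogate. How much of the accuracy gained on the surrogate carries over to the deferral loss when there are many classes and many experts?

In the *score-based formulation*, each expert receives its own score (Mozannar and Sontag, 2020; Verma et al., 2023). The main deferral theorem of Mao (2025) concerns the surrogates
$$\ell(h,x,y)+\sum_{j=1}^{n_e}(1-c_j(x,y))\,\ell(h,x,n+j).\tag{1}$$
Suppose that the multi-class loss $\ell$ has an $\mathcal H$-consistency bound (Awasthi et al., 2022) with function $\Gamma$, and that $c_j\in[\underline c_j,\overline c_j]$. Then (1) has one with function
$$z\mapsto\Big(n_e+1-\sum_j\underline c_j\Big)\,\Gamma\Big(\frac{z}{n_e+1-\sum_j\overline c_j}\Big),$$
and both factors disappear when $\Gamma$ is linear. Mao et al. (2025) gave a realizable consistent surrogate with linear constant $n+n_e$. Montreuil et al. (2026) obtained a square-root bound whose constant is independent of $n_e$ when each expert has a fixed weight in the loss.

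*Linear bounds* hold for all consistent polyhedral surrogates (Frongillo and Waggoner, 2021). Explicit ones are known for multi-class hinge losses (Lee et al., 2004; Duchi et al., 2018; Tan and Zhang, 2020). Cao et al. (2025) and Mohri and Zhong (2026) obtained them for smooth convex losses. After normalization, the constants in all these multi-class bounds that we know of grow at least linearly in $n$ (see Table 1).

In the *predictor-rejector formulation* of abstention, Cortes et al. (2016) gave convex consistent surrogates for two classes, and Ni et al. (2019) left the multi-class case open. Mao (2025) settled it with surrogates that are not jointly convex and have square-root bounds near zero. Ramaswamy et al. (2018) proved linear bounds for confidence-based rejection with cost at most $1/2$.

These works analyze particular losses. We ask for the best bound that any convex surrogate can have. Our contributions are as follows.

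- A convex deferral surrogate for every convex rate, and a smooth variant (Sections 3 and 4).
- Lower bounds for all convex surrogates, in any dimension and with any deterministic decision rule (Section 5).
- A jointly convex predictor-rejector surrogate with a linear bound (Section 6).
- A learning bound whose leading factor is logarithmic in $n$ (Section 7).

## 2 Preliminaries

**Deferral loss.** There are $K\ge2$ actions. A hypothesis $h\in\mathcal H$ assigns scores $h(x)\in\mathbb R^K$ to an input $x$ and selects an action $\mathsf h(x)$ of highest score. Each example carries a reward vector $u\in[0,1]^K$, and
$$L_{\rm def}(h,x,u)=1-u_{\mathsf h(x)}.$$
For an integer $T\in[K]$, let $U_{K,T}=\{u\in[0,1]^K:\sum_au_a\le T\}$. We consider three scenarios.

- In *single-stage deferral*, $K=n+n_e$ with $n\ge2$, and $u=(e_y,1-c_1,\dots,1-c_{n_e})$ with $c_j\in[0,1]$. These vectors form a set $U_{\rm ss}\subset U_{K,n_e+1}$.
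- In *two-stage deferral*, a fixed predictor and the experts are the $K=n_e+1$ actions, and $u\in U_{K,K}$. This includes regression with bounded costs.
- In *classification*, $K=n$ and $u=e_y\in U_{n,1}$.

Costs may be random given $(x,y)$, as they are for human experts.

**$\mathcal H$-consistency bounds.** Let $\mathcal E_L(h)$ be the expected loss and $\mathcal E_L^*(\mathcal H)$ its infimum. The minimizability gap is $\mathcal M_L(\mathcal H)=\mathcal E^*_L(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E[L\mid x]$. We write
$$\mathcal G_L(h)=\mathcal E_L(h)-\mathcal E_L^*(\mathcal H)+\mathcal M_L(\mathcal H),$$
which is the expectation over $x$ of the conditional regret.

A *rate* is a convex, strictly increasing function $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$. An $\mathcal H$-consistency bound with rate $\psi$ states that $\psi(\mathcal G_{\rm def}(h))\le\mathcal G_L(h)$ for all $h\in\mathcal H$ and all distributions. Thus $\Gamma=\psi^{-1}$. The bound is *linear with constant $\kappa$* if $\psi(\epsilon)=\epsilon/\kappa$. The usual assumption that $\mathcal H$ is *symmetric and complete* gives $\{h(x):h\in\mathcal H\}=\mathbb R^K$ for every $x$.

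For a distribution $P$ of rewards with mean $\mu$, set
$$L(s,P)=\mathbb E_PL(s,u),\qquad L^*(P)=\inf_sL(s,P),\qquad \operatorname{gap}(P,a)=\max_b\mu_b-\mu_a.$$

**Scale.** Multiplying $L$ by a constant multiplies its rate by the same constant, so a normalization is needed, as Osokin et al. (2017) stressed. For a loss bounded below, define its *scale* on a reward set $U$ by
$$V(L)=\inf_s\,\sup_{u\in U}\Big[L(s,u)-\inf_{s'}L(s',u)\Big].$$
This is the worst-case excess loss of the best uninformed score. It equals $1$ for the binary hinge loss and $\ln n$ for the logistic loss. If $L\ge0$ and $B$ bounds $L$ over a hypothesis set and all rewards, as generalization bounds require, then $B\ge V(L)$. The *normalized constant* $\kappa V(L)$ of a linear bound is invariant under rescaling.

We write $H_k=\sum_{i=1}^k1/i$ with $H_0=0$, and $s_{[1]}\ge s_{[2]}\ge\cdots$ for the sorted entries of $s$.

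## 3 General surrogate losses

Adding the selected action to a set of actions cannot lower the average score of that set. We build the loss so that each such enlargement gains exactly what the rate requires.

Fix a rate $\psi$. For integers $t,k\ge1$, define $b_{t,k}$ by
$$b_{t,t}=0,\qquad b_{t,k+1}=b_{t,k}+\psi(t/k).$$
Our surrogate is
$$L_\psi(s,u)=\Phi(s)-\langle s,u\rangle,\qquad
\Phi(s)=\max\Big\{0,\ \max_{t\in[T],\,k\in[K]}\Big(\frac tk\sum_{i=1}^ks_{[i]}+b_{t,k}\Big)\Big\},\tag{2}$$
evaluated at $s=h(x)$. It is convex and can be computed in time $O(K\log K+KT)$. For $\psi(\epsilon)=\epsilon$, the offsets are $b_{t,k}=t(H_{k-1}-H_{t-1})$, and we call the loss $L_{\rm lin}$.

The form $\Phi(s)-\langle s,u\rangle$ is that of Duchi et al. (2018) and of Fenchel–Young losses (Blondel et al., 2020). A maximum of top-$k$ averages appears in Fathony et al. (2016) and Duchi et al. (2018), with offsets $1-1/k$. What is new here is the choice of offsets and the index $t$.

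The following quantities will describe the scale:
$$A_n=\sum_{k=1}^{n-1}\psi\Big(\frac1k\Big),\qquad R_{K,T}=\max_{t\in[T]}\sum_{k=t}^{K-1}\psi\Big(\frac tk\Big),\qquad R_K=R_{K,K}.$$

## 4 $\mathcal H$-consistency bounds for surrogate losses

**Theorem 1 ($\mathcal H$-consistency bounds).** *Let $\psi$ be a rate and let $\mathcal H$ be symmetric and complete. For every $h\in\mathcal H$ and every distribution with rewards in $U_{K,T}$,*
$$\psi\big(\mathcal G_{\rm def}(h)\big)\le\mathcal G_{L_\psi}(h).$$
*On $U_{K,T}$, the scale satisfies $V(L_\psi)\le R_{K,T}$. On $U_{\rm ss}$, with $T=n_e+1$, it satisfies*
$$V(L_\psi)\le A_n+R_{n_e+1}+\psi(1).$$

The proof is in Appendix A. Linear programming duality writes the conditional regret as an average of slacks in the maximum (2), and the recursion for $b_{t,k}$ bounds each slack from below.

Cao et al. (2025) showed that infimal convolution can smooth a loss without destroying a linear bound. Applied to (2), their idea preserves the rate exactly. For $\nu>0$, let
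$$L_\psi^\nu(s,u)=\min_z\Big\{\Phi(z)+\frac{\|s-z\|_2^2}{2\nu}\Big\}-\langle s,u\rangle+\frac\nu2\|u\|_2^2.$$

**Theorem 2 (Smooth surrogates).** *The loss $L^\nu_\psi$ is convex in $s$, with a $(1/\nu)$-Lipschitz gradient. Theorem 1 holds for $L^\nu_\psi$ with the same decision rule and with both scale bounds increased by $\nu T/2$.*

## 5 Optimality of the bounds

We now allow an arbitrary score set $\mathcal S$, a loss $L:\mathcal S\times U\to\mathbb R$ bounded below, and a decision rule $d:\mathcal S\to[K]$. We say that $(L,d)$ *has rate $\psi$* if
$$\psi\big(\operatorname{gap}(P,d(s))\big)\le L(s,P)-L^*(P)\tag{3}$$
for all $s\in\mathcal S$ and all finitely supported $P$ on $U$. An $\mathcal H$-consistency bound implies (3) with $\mathcal S=\{h(x):h\in\mathcal H\}$. To see this, concentrate the input distribution at a point $x$ where $\mathcal H$ can select every action.

Following Fan (1953), call $L$ *convex-like* if, for all $s_1,s_2\in\mathcal S$ and $w\in[0,1]$, some $s\in\mathcal S$ satisfies
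$$L(s,\cdot)\le wL(s_1,\cdot)+(1-w)L(s_2,\cdot).$$
All convex losses are convex-like. So are the generalized cross-entropy and mean absolute error surrogates, which are convex in the softmax vector. Some assumption of this kind is needed, since the deferral loss itself has $\kappa V\le1$.

**Theorem 3 (Lower bounds).** *Let $L$ be convex-like and suppose that $(L,d)$ has rate $\psi$.*

1. *On $U_{K,T}$, we have $V(L)\ge R_{K,T}$. In classification, $V(L)\ge A_n$.*
2. *On $U_{\rm ss}$, we have $V(L)\ge\max\{A_n,\ (\lceil n_e/2\rceil-1)\psi(1/2)\}$. If $n\ge5$, then $V(L)\ge\max\{A_n,R_{n_e+1}\}$.*

The proof is in Appendix B. When $k$ actions are tied, a fixed-point argument gives a nearly optimal score at which all $k$ decision regions meet. This score must have large regret whichever action turns out to be the bad one. Removing the actions one at a time produces the sums $b_{t,k}$.

The terms involving $n_e$ use random costs. For losses that are affine in $u$, such as (1), this is immaterial: (3) then depends only on the mean of $P$, and constant costs realize every mean.

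By Theorems 1 and 3, $L_\psi$ has exactly the least possible scale in classification and in two-stage deferral, for every rate. Since $\psi(1)\le A_n$, it is optimal within a factor of three in single-stage deferral with $n\ge5$.

**Corollary 4 (Optimal linear bounds).** *Among convex-like surrogates, the least normalized constant is*

- *exactly $H_{n-1}$ in classification;*
- *exactly $\max_{t\in[K]}t(H_{K-1}-H_{t-1})$ in two-stage deferral, a value within $1$ of $K/e$;*
- *of order $\ln n+n_e$, and at most $\ln n+n_e/e+3$, in single-stage deferral.*

The second value is $K$ times the optimal success probability in the secretary problem with $K$ candidates. Table 1 compares the third with earlier results. Its entries are verified in Appendix E.

| Surrogate | Normalized constant $\kappa V$ |
|---|---|
| Constrained hinge in (1) (Mao, 2025) | $\ge(1-1/n)(n+n_e)$ |
| Mean absolute error (Mao, 2025; Mao et al., 2025) | $\ge(1-1/n)(n+n_e)$ |
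| Convolutional Fenchel–Young (Cao et al., 2025) | $\ge(1-1/n)(n+n_e)$ |
| Linear-core sum loss (Mohri and Zhong, 2026) in (1) | $\ge n-1$ |
| $L_{\rm lin}$ | $\le\ln n+n_e/e+3$ |
| Smooth $L_{\rm lin}^\nu$ with $\nu=1$ | $\le\ln n+n_e+4$ |
| Every convex-like surrogate, $n\ge5$ | $\ge\max\{\ln n,\ n_e/e-1\}$ |

*Table 1: Linear bounds for single-stage deferral.*

The two theorems also determine when the dependence on $n$ can be removed.

**Corollary 5 (Bounds independent of the number of classes).** *Fix $n_e$. In single-stage deferral, a rate $\psi$ is attained for all $n$ by convex-like surrogates of bounded scale if and only if $\sum_{k\ge1}\psi(1/k)<\infty$. In particular, for symmetric and complete $\mathcal H$, a convex surrogate $L$ of scale at most $4+n_e/e$ satisfies*
$$\mathcal G_{\rm def}(h)\le z\ln^2(e/z)\qquad\text{whenever }\mathcal G_L(h)\le z,\quad 0<z\le1.$$

In contrast, no rate is attainable at a scale sublinear in $n_e$. A constant that is independent of $n_e$, like that of Montreuil et al. (2026), therefore always comes with a loss whose scale grows at least linearly in $n_e$.

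## 6 Predictor-rejector surrogate losses

Here $h(x)\in\mathbb R^n$ is a predictor, $r(x)\in\mathbb R$ is a rejector from a family $\mathcal R$, and for a cost $c\in(0,1)$,
$$L_{\rm abs}(h,r,x,y)=1_{\mathsf h(x)\ne y}1_{r(x)>0}+c\,1_{r(x)\le0}.$$
This corresponds to the rewards $u=(e_y,1-c)$. The three single-stage surrogates of Mao (2025) have bounds $\max\{2n\sqrt z,nz\}$, $\max\{2\sqrt{nz},z\}$ and $\max\{2\sqrt z,z\}$. None is jointly convex in $(h,r)$.

For an integer $N\ge2$, put
$$\beta_k=\sum_{i=1}^{k-1}\frac{\min\{i+1,N\}}{i(i+1)},\qquad g(r)=\max\{2c-1,\ c+(1-c)r,\ r\},$$
and define
$$L_N(s,r,y)=\max_{k\in[n]}\Big\{\frac1k\Big(\sum_{i=1}^ks_{[i]}-r\Big)+\beta_k\Big\}-s_y+g(r).$$
This loss is jointly convex in $(s,r)$.

**Theorem 6 ($(\mathcal H,\mathcal R)$-consistency bounds).**

1. *Let $\mathcal H$ be symmetric and complete, and let $\{r(x):r\in\mathcal R\}=\mathbb R$ for all $x$. For every distribution,*
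$$\mathcal G_{\rm abs}(h,r)\le\kappa\,\mathcal G_{L_N}(h,r),$$
*with $\kappa=1$ if $N\ge n$ and $\kappa=2$ if $N\ge2/(1-c)$. Moreover, $V(L_N)\le H_{\min\{n,N\}-1}+2$.*
2. *Every convex-like abstention surrogate with linear constant $\kappa$ has $\kappa V\ge H_{M-1}$ for every $M\in[n]$ with $M(1-c)<1$.*
3. *Let $\mathcal H$ and $\mathcal R$ be closed under scaling. Suppose that, almost surely, some $h^*\in\mathcal H$ gives the true label the strictly highest score and some integrable $r^*\in\mathcal R$ is positive. Then $\mathcal E_{\rm abs}(h,r)\le\mathcal E_{L_N}(h,r)-\mathcal E^*_{L_N}(\mathcal H,\mathcal R)$.*

The proof is in Appendix C. With $N=\lceil2/(1-c)\rceil$, the constant and the scale are both bounded independently of $n$. For $c>1/2$, parts 1 and 2 show that the optimal normalized constant has order $\ln\min\{n,1/(1-c)\}$. Part 3 is a realizable consistency guarantee. To our knowledge, $L_N$ is the first jointly convex answer to the question of Ni et al. (2019) for all $n$ and $c$.

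## 7 Learning bounds

Let $\Lambda=1+H_{K-1}$. The loss $L_{\rm lin}$ needs scores of magnitude at most $\Lambda$, which leads to a guarantee involving no normalization. Let $\mathcal N(\epsilon)$ be the least size of a subset of $\mathcal H$ that is an $\epsilon\Lambda$-net in the supremum norm.

**Theorem 7 (Learning bound).** *Suppose that rewards lie in $U_{K,T}$ and that $\{h(x):h\in\mathcal H\}=[-\Lambda,\Lambda]^K$ for every $x$. Then $\mathcal G_{\rm def}(h)\le\mathcal G_{L_{\rm lin}}(h)$ for all $h\in\mathcal H$. If $\hat h$ minimizes the empirical $L_{\rm lin}$ loss on $m$ i.i.d. examples, then for each $\epsilon>0$, with probability at least $1-\delta$,*
$$\mathcal E_{\rm def}(\hat h)-\mathcal E^*_{\rm def}(\mathcal H_{\rm all})\le8T\Lambda\Big(\epsilon+\sqrt{\frac{\ln(2\mathcal N(\epsilon)/\delta)}{2m}}\Big)+\mathcal M_{L_{\rm lin}}(\mathcal H),$$
*where $\mathcal H_{\rm all}$ is the family of all measurable functions.*

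The proof is in Appendix D. The leading factor is $O((n_e+1)\ln K)$. In the learning bound of Mao (2025), the confidence term carries the factor $\kappa B\ge\kappa V$, which is at least $K/2$ for the hinge and mean absolute error surrogates. For fixed $n_e$, this factor thus drops from linear to logarithmic in $n$.

## 8 Conclusion

We determined the best $\mathcal H$-consistency bounds available to convex surrogates, exactly for classification and two-stage deferral, and within a factor of three for single-stage deferral with $n\ge5$. For a linear bound, classes cost a logarithmic factor and experts a linear one. The exact single-stage constant remains open. Our lower bounds concern deterministic decisions, and we have not evaluated the new losses empirically.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Conditional regret

**Lemma 8.** *The loss $L_\psi$ is non-negative on $U_{K,T}$. For every distribution $P$ on $U_{K,T}$, every $s$ and every $a\in\arg\max_bs_b$,*
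$$L_\psi(s,P)-L_\psi^*(P)\ge\psi(\operatorname{gap}(P,a)).$$

*Proof.* An *atom* is a pair $\alpha=(t,S)$ with $t\in[T]$ and $\emptyset\ne S\subseteq[K]$. Set $v_\alpha=\frac t{|S|}1_S$ and $b_\alpha=b_{t,|S|}$. Add a null atom with $v_\alpha=0$ and $b_\alpha=0$. Then $\Phi(s)=\max_\alpha(\langle v_\alpha,s\rangle+b_\alpha)$.

The vertices of $U_{K,T}$ are the indicator vectors of sets of size at most $T$. Each equals $v_\alpha$ for an atom with $b_\alpha=0$. Hence $L_\psi\ge0$.

Let $\mu$ be the mean of $P$. Then $L^*_\psi(P)$ is the value of the linear program
$$\min\{z-\langle s,\mu\rangle:z\ge\langle v_\alpha,s\rangle+b_\alpha\text{ for all }\alpha\},$$
which is feasible and bounded. By duality, there is a probability vector $\lambda$ on the atoms with $\sum_\alpha\lambda_\alpha v_\alpha=\mu$ and $\sum_\alpha\lambda_\alpha b_\alpha=L_\psi^*(P)$. Therefore
$$L_\psi(s,P)-L_\psi^*(P)=\sum_\alpha\lambda_\alpha\big[\Phi(s)-\langle v_\alpha,s\rangle-b_\alpha\big].\tag{4}$$

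Put $\gamma_\alpha=t/|S|$ if $\alpha=(t,S)$ with $a\notin S$, and $\gamma_\alpha=0$ otherwise. In the first case, consider $\alpha'=(t,S\cup\{a\})$. Since $s_a$ is maximal, $\langle v_{\alpha'},s\rangle\ge\langle v_\alpha,s\rangle$. Also $b_{\alpha'}=b_\alpha+\psi(\gamma_\alpha)$. So every bracket in (4) is at least $\psi(\gamma_\alpha)$.

For every action $b$ and every atom, $v_{\alpha,b}-v_{\alpha,a}\le\gamma_\alpha$. Averaging gives $\operatorname{gap}(P,a)\le\sum_\alpha\lambda_\alpha\gamma_\alpha$, and Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

Since $\{h(x):h\in\mathcal H\}=\mathbb R^K$, Lemma 8 compares the two conditional regrets at each $x$. Taking expectations and applying Jensen's inequality gives the consistency bound.

As $L_\psi\ge0$, we have $V(L_\psi)\le\sup_uL_\psi(s,u)$ for any $s$. The choice $s=0$ gives $\Phi(0)=R_{K,T}$.

For $U_{\rm ss}$, let $T=n_e+1$ and $\rho=A_n+\psi(1)$. Let $s$ equal $-\rho$ on the classes and $0$ on the experts. Then $L_\psi(s,u)=\Phi(s)+\rho$, so it suffices to show that $\Phi(s)\le R_T$.

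A term of (2) with $k\le n_e$ equals $b_{t,k}\le b_{t,T}\le R_T$. Now let $k=n_e+l$ with $l\in[n]$. Convexity gives $\psi(t/i)\le\frac tT\psi(T/i)$, so the term is at most
$$b_{t,T}+t\Big(X-\frac{\rho\,l}{n_e+l}\Big),\qquad X=\frac1T\sum_{i=T}^{k-1}\psi\Big(\frac Ti\Big).$$
Group the indices $i$ by $q=\lfloor i/T\rfloor\in[n-1]$. Each group has at most $T$ terms, each at most $\psi(1/q)$, so $X\le A_n$. The sum has $l-1$ terms, so also $X\le l\psi(1)/T$. Hence
$$\frac{n_e+l}{l}\,X=X+\frac{n_e}{l}X\le\rho,$$
and the term is at most $b_{t,T}\le R_T$. ∎

### A.3 Proof of Theorem 2

The first term of $L^\nu_\psi$ is the Moreau envelope of a finite convex function. It is therefore convex with a $(1/\nu)$-Lipschitz gradient, and its minimizer $z(s)$ is unique (Moreau, 1965).

Let $P$ have mean $\mu$. Expanding the square gives
$$L^\nu_\psi(s,P)=\min_z\Big\{L_\psi(z,P)+\frac{\|s-z-\nu\mu\|_2^2}{2\nu}\Big\}+\frac\nu2\,\mathbb E_P\|u-\mu\|_2^2,$$
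with the same minimizer $z(s)$. The infimum over $s$ of the first term is $L_\psi^*(P)$. So the regret of $L_\psi^\nu$ at $s$ is at least the regret of $L_\psi$ at $z(s)$.

Let $a$ maximize $s$, and suppose that $z_b(s)>z_a(s)$. Swapping these two coordinates of $z(s)$ preserves $\Phi$ and does not increase the distance to $s$. This contradicts uniqueness. Thus $a$ also maximizes $z(s)$, and Lemma 8 applies at $z(s)$.

Finally, the display shows that $L_\psi^\nu\ge0$, and taking $z=s$ in the definition gives $L_\psi^\nu\le L_\psi+\nu T/2$. The scale bounds follow as in A.2. ∎

## Appendix B. Proofs of the lower bounds

Subtract $\inf_sL(s,u)$ from $L(s,u)$. This preserves (3), the scale and convex-likeness. We may thus assume that $L\ge0$ and that $V(L)\ge L^*(P)$ for every $P$. All distributions in this appendix are finitely supported.

We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929), abbreviated KKM. *Let $(C_a)_{a\in S}$ be closed subsets of the probability simplex $\Delta_S$. If every $\lambda\in\Delta_S$ belongs to some $C_a$ with $\lambda_a>0$, then the sets $C_a$ have a common point.*

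### B.1 Tied actions

**Lemma 9.** *Let $S$ be a set of $k\ge2$ actions and let $\theta\in(0,1]$. For each $a\in S$, let $Q_a$ have mean $0$ at $a$ and mean $\theta$ on $S\setminus\{a\}$. Suppose that $P=\frac1k\sum_aQ_a$ has mean strictly below $\theta(1-1/k)$ at every action outside $S$. Then*
$$L^*(P)\ge\frac1k\sum_{a\in S}L^*(Q_a)+\psi(\theta).$$

*Proof.* Fix a small $\epsilon\in(0,1/k)$. For $\lambda\in\Delta_S$, let
$$P_\lambda=\sum_{a\in S}\Big(\frac{1+\epsilon}k-\epsilon\lambda_a\Big)Q_a.$$
This is a probability distribution, and $(1-k\epsilon)P\le P_\lambda\le(1+\epsilon)P$ as measures.

The mean of $P_\lambda$ at $a\in S$ is $\theta(1-\frac{1+\epsilon}k)+\theta\epsilon\lambda_a$. For small $\epsilon$, its mean outside $S$ is at most $\theta(1-\frac{1+\epsilon}k)$. Some $\lambda_a$ is at least $1/k$, so
$$\operatorname{gap}(P_\lambda,b)\ge\theta\epsilon/k\quad\text{for every action }b\text{ outside the support of }\lambda.\tag{5}$$

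Let $\delta=\psi(\theta\epsilon/k)>0$. The function $\pi\mapsto\inf_s\sum_a\pi_aL(s,Q_a)$ is finite and concave on the open positive orthant, hence continuous there. So $\lambda\mapsto L^*(P_\lambda)$ is continuous. By compactness, there are finitely many $s_i\in\mathcal S$ such that, at each $\lambda$, at least one of the numbers
$$\max\{0,\ L^*(P_\lambda)+\delta-L(s_i,P_\lambda)\}$$
is positive. Normalize these numbers to obtain continuous weights $w_i(\lambda)$, and set $F(\lambda,Q)=\sum_iw_i(\lambda)L(s_i,Q)$. Then
$$F(\lambda,P_\lambda)<L^*(P_\lambda)+\delta.\tag{6}$$

Define the closed sets
$$C_a=\{\lambda:F(\lambda,Q_a)\ge L^*(Q_a)+\psi(\theta)\}.$$
Fix $\lambda$. Applying convex-likeness repeatedly gives $s$ with $L(s,Q)\le F(\lambda,Q)$ for all $Q$. By (3), (5) and (6), the action $a=d(s)$ lies in the support of $\lambda$. Since $\operatorname{gap}(Q_a,a)\ge\theta$, a second use of (3) shows that $\lambda\in C_a$.

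The KKM theorem now provides $\lambda^*\in\bigcap_aC_a$. Averaging over $a$ and using $L\ge0$,
$$\frac1k\sum_aL^*(Q_a)+\psi(\theta)\le F(\lambda^*,P)\le\frac{F(\lambda^*,P_{\lambda^*})}{1-k\epsilon}\le\frac{(1+\epsilon)L^*(P)+\delta}{1-k\epsilon}.$$
Letting $\epsilon\to0$ proves the claim. ∎

**Lemma 10.** *Let $D$ be a set of $M$ actions and let $t\in[M]$. For each $t$-subset $Z\subseteq D$, let $P_Z$ be a distribution whose mean on $D$ is $1_Z$. For $S\subseteq D$ with $|S|>t$, let $P_S$ be the average of $P_Z$ over the $t$-subsets of $S$, and suppose that its mean outside $D$ is strictly below $t/|S|$. Then $V(L)\ge b_{t,M}$.*

*Proof.* Let $|S|=k>t$. By symmetry, $P_S=\frac1k\sum_{a\in S}P_{S\setminus\{a\}}$. On $D$, the mean of $P_{S\setminus\{a\}}$ is $\frac t{k-1}1_{S\setminus\{a\}}$. Lemma 9 with $\theta=t/(k-1)$ gives
$$L^*(P_S)\ge\frac1k\sum_{a\in S}L^*(P_{S\setminus\{a\}})+\psi\Big(\frac t{k-1}\Big).$$
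Starting from $L^*(P_Z)\ge0$, induction yields $L^*(P_D)\ge b_{t,M}$. ∎

### B.2 Proof of Theorem 3

For part 1, apply Lemma 10 with $D=[K]$, any $t\le T$, and $P_Z$ the point mass at $1_Z$. The case $t=1$ uses only classification rewards.

For part 2, we apply Lemma 10 three times.

*Classes.* Take $D$ to be the classes, $t=1$, and all expert rewards zero. This gives $A_n$.

*Experts.* Take $D$ to be the experts, $t=\lfloor n_e/2\rfloor+1$, and a uniform label. The class means are $1/n\le1/2<t/|S|$. This gives $b_{t,n_e}\ge(n_e-t)\psi(1/2)=(\lceil n_e/2\rceil-1)\psi(1/2)$.

*Experts and one class, for $n\ge5$.* Let $M=n_e+1$. We first show that $R_M=b_{t,M}$ for some $t\ge M/4$. Suppose that $M\ge4t+1$. Put $\epsilon_0=t/(M-1)$ and $\sigma=\psi(\epsilon_0)/\epsilon_0$. By convexity, all slopes of $\psi$ to the right of $\epsilon_0$ are at least $\sigma$. Hence
$$b_{t+1,M}-b_{t,M}=\sum_{i=t}^{M-2}\Big[\psi\Big(\frac{t+1}{i+1}\Big)-\psi\Big(\frac ti\Big)\Big]-\psi(\epsilon_0)\ge\sigma\Big(\sum_{i=t+1}^{M-1}\frac1i-1\Big)>0,$$
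because $\sum_{i=t+1}^{4t}1/i\ge\frac12+\frac13+\frac14>1$. So a maximizing $t$ satisfies $t\ge M/4$.

Fix such a $t$, and let $D$ consist of the experts and class $1$. Under $P_Z$, the experts in $Z$ have reward $1$ and the others have reward $0$. The label is $1$ if $1\in Z$, and is uniform on the other classes otherwise.

If $1\in S$, the means of $P_S$ outside $D$ are strictly below $1/4\le t/|S|$. If $1\notin S$, they are at most $1/4<t/|S|$, since $|S|<M$. Lemma 10 gives $V(L)\ge R_M$. ∎

### B.3 Proofs of Corollaries 4 and 5

If $L$ has linear constant $\kappa$, then $\kappa L$ has rate $\psi(\epsilon)=\epsilon$. For this rate, $A_n=H_{n-1}\in[\ln n,1+\ln n]$, and for $t<K$,
$$t\ln\frac Kt\le b_{t,K}\le1+t\ln\frac{K-1}t\le1+\frac{K-1}e.$$
Taking $t=\lfloor K/e\rfloor$ gives $R_K\ge K/e-1$, which is trivial when $K=2$. Corollary 4 follows from Theorems 1 and 3.

The equivalence in Corollary 5 follows from the same theorems, since only $A_n$ depends on $n$. For the example, take $\psi(\epsilon)=\epsilon/\ln^2(e/\epsilon)$ on $(0,1]$, continued by its tangent at $1$. With $l=\ln(e/\epsilon)$, its derivative $l^{-2}+2l^{-3}$ is positive and increasing in $\epsilon$, so $\psi$ is a rate.

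Comparison with an integral gives $A_n\le2$. Since $\psi(\epsilon)\le\epsilon$ on $[0,1]$, we have $R_{n_e+1}\le1+n_e/e$. Finally, if $\psi(\epsilon)\le z\le1$, then either $\epsilon\le z$, or $\epsilon\le z\ln^2(e/\epsilon)\le z\ln^2(e/z)$. ∎

## Appendix C. Proof of Theorem 6

**Part 1.** Fix $x$ and let $\tau=1-c$. Order the conditional probabilities as $p_1\ge\dots\ge p_n$, with $p_{n+1}=0$. The first term of $L_N$ is
$$\varphi(s,r)=\max_{\emptyset\ne S\subseteq[n]}\Big\{\frac{\sum_{i\in S}s_i-r}{|S|}+\beta_{|S|}\Big\}.$$
Define
$$\lambda_k=k(p_k-p_{k+1}),\qquad \xi_k=\varphi(s,r)-\frac{\sum_{i\le k}s_i-r}k-\beta_k\ge0,$$
$$G(r)=g(r)-p_1r-c+|p_1-\tau|.$$
We have $\sum_k\lambda_k=1$, $\sum_k\lambda_k/k=p_1$ and $\sum_k\frac{\lambda_k}k\sum_{i\le k}s_i=\langle p,s\rangle$. So, up to a term independent of $(s,r)$, the conditional risk equals
$$\sum_k\lambda_k\xi_k+G(r).\tag{7}$$

The function $G$ is piecewise linear, with slopes $-p_1$, $\tau-p_1$, $1-p_1$ and breakpoints $\pm1$. Its minimum is $0$, attained at $r=1$ if $p_1\ge\tau$ and at $r=-1$ otherwise. Since $G(0)=|p_1-\tau|$,
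$$G(r)\ge(p_1-\tau)_+\ \text{ for }r\le0,\qquad G(r)\ge(\tau-p_1)_+\ \text{ for }r>0.\tag{8}$$

We check that (7) has minimum zero. For $r=\pm1$, take $s_1=r$ and $s_k=(k-1)\beta_{k-1}-k\beta_k$ for $k\ge2$. Then $s_2=-2<s_1$, and for $k\ge2$,
$$s_k-s_{k+1}=\frac{\min\{k+1,N\}-\min\{k,N\}}k\ge0.$$
So $s$ is sorted and $\sum_{i\le k}s_i-r=-k\beta_k$. Hence $\varphi(s,r)=0$ and every $\xi_k$ vanishes. Therefore (7) is the conditional regret.

Now let $(s,r)$ be arbitrary. If $r\le0$, the abstention regret is $(p_1-\tau)_+$, and (8) suffices.

If $r>0$, let $a$ be the predicted class and put $q=\max\{p_1,\tau\}$. The abstention regret is $q-p_a$. For $k<a$, use the set $[k]\cup\{a\}$ in $\varphi$. Since $s_a$ is maximal,
$$\xi_k\ge\frac r{k(k+1)}+\beta_{k+1}-\beta_k,$$
which is at least $1/k$ when $k<N$. Summing over $k<\min\{a,N\}$ and using (8), we find that (7) is at least $q-p_{\min\{a,N\}}$.

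If $a\le N$, which always holds when $N\ge n$, this is the abstention regret. If $a>N\ge2/\tau$, then $p_N\le1/N\le q/2$, so it is at least half the abstention regret. Taking expectations proves the bound.

The term $k=1$ gives $L_N\ge g(r)-r\ge0$. Hence $V(L_N)\le L_N(0,0,y)=\beta_n+c$. Since $\sum_{i\ge N}\frac N{i(i+1)}=1$, we have $\beta_n\le H_{\min\{n,N\}-1}+1$.

**Part 2.** Apply Lemma 10 to $\kappa L$, with $t=1$ and $D$ a set of $M$ classes. The abstention action has mean $1-c<1/M$, as required.

**Part 3.** We first show that $L_N\ge L_{\rm abs}$. If $r\le0$, then $L_N\ge g(r)-r\ge c$. If $r>0$ and the predicted class $a$ differs from $y$, the set $\{a,y\}$ gives $L_N\ge1-r/2+g(r)\ge1$.

It remains to show that $\mathcal E^*_{L_N}(\mathcal H,\mathcal R)=0$. Fix $\rho>0$ and let $\sigma\to\infty$. Almost surely, the terms with $k\ge2$ in $L_N(\sigma h^*,\rho r^*,y)$ tend to $-\infty$. The loss therefore converges to $g(\rho r^*)-\rho r^*=c(1-\rho r^*)_+$. It is dominated by the integrable function $\beta_n+g(\rho r^*)$. Thus
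$$\mathcal E^*_{L_N}(\mathcal H,\mathcal R)\le c\,\mathbb E(1-\rho r^*)_+,$$
and the right side tends to $0$ as $\rho\to\infty$. ∎

## Appendix D. Proof of Theorem 7

We first show that $L_{\rm lin}(\cdot,P)$ has a minimizer in $[-\Lambda,\Lambda]^K$.

Let $W_0=0$, $W_k=kH_{k-1}$ and $w_k=W_k-W_{k-1}$. Then $w_1=0$ and $w_k=1+H_{k-1}$ for $k\ge2$, so $0=w_1\le\dots\le w_K=\Lambda$. With $\phi(s)=\max_k\{\frac1k\sum_{i\le k}s_{[i]}+H_{k-1}\}$, we have
$$\Phi(s)=\max_{0\le t\le T}\{t\phi(s)-W_t\}.$$

Order the mean of $P$ as $\mu_1\ge\dots\ge\mu_K$. Since $\sum_{i\le k}s_i\le k\phi(s)-W_k$, summation by parts gives
$$L_{\rm lin}(s,P)\ge f(\phi(s))+\sum_k\mu_kw_k,\qquad f(z)=\max_{0\le t\le T}\{(t-\|\mu\|_1)z-W_t\}.$$
Choose $j\in[T]$ with $j-1\le\|\mu\|_1\le j$. At $z=w_j$, both $t=j-1$ and $t=j$ attain the maximum defining $f$. The first has non-positive slope and the second has non-negative slope, so $w_j$ minimizes $f$.

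The vector $s_k=w_j-w_k$ lies in $[-\Lambda,\Lambda]^K$, has $\phi(s)=w_j$, and gives equality above. It is therefore a minimizer, and Lemma 8 yields $\mathcal G_{\rm def}\le\mathcal G_{L_{\rm lin}}$. Since $\mathcal H$ can select every action at every input, $\mathcal G_{\rm def}(h)=\mathcal E_{\rm def}(h)-\mathcal E_{\rm def}^*(\mathcal H_{\rm all})$.

The loss is $2T$-Lipschitz in the supremum norm and equals $\Phi(0)$ at $s=0$. Its values over $\mathcal H$ thus lie in an interval of length $4T\Lambda$. By Hoeffding's inequality and a union bound over the net, with probability at least $1-\delta$, the empirical and expected losses of every $h\in\mathcal H$ differ by at most
$$4T\Lambda\Big(\epsilon+\sqrt{\frac{\ln(2\mathcal N(\epsilon)/\delta)}{2m}}\Big).$$
The estimation error of $\hat h$ is at most twice this quantity. ∎

## Appendix E. Verification of Table 1

For every $P$, we have $V(L)\ge L^*(P)-\mathbb E_P\inf_sL(s,u)$. Take a uniform label and let every expert have cost $1$. Then $u=e_y$ and $\max_b\mu_b=1/n$. The first three rows use the published values of $\kappa$.

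**Constrained hinge** ($\kappa=1$). Here $L(s,e_y)=\sum_{b\ne y}(1+s_b)_+$ with $\sum_bs_b=0$, and its infimum is $0$. Also $L(s,P)=\sum_b(1-\mu_b)(1+s_b)_+\ge(1-1/n)K$.

**Mean absolute error** ($\kappa=K$, by Mao et al., 2025). Here $L(s,e_y)=1-\operatorname{softmax}(s)_y$, so $V\ge1-1/n$.

**Convolutional Fenchel–Young** ($\kappa=K$). This loss is generated by $\Omega(\mu)+\max_b\mu_b$ with $\Omega$ convex. The lower bound on $V$ is the Jensen gap of this function under $P$, which is at least $1-1/n$.

**Sum losses.** Let $L(s,e_y)=\sum_{b\ne y}\omega(s_y-s_b)$, with $\omega$ convex and $\omega'(0)<0$, shifted so that $\inf\omega=0$. This covers the linear-core losses. Since $\omega(z)+\omega(-z)\ge2\omega(0)$, we get $V\ge(n-1)\omega(0)$.

Now give two classes the score $0$ and all other actions the score $-z$, where $z>0$ and $\omega(z)$ is arbitrarily small. Let the true label be the one of these two classes that is not selected. The gap is $1$ and the regret is arbitrarily close to $\omega(0)$, so $\kappa\ge1/\omega(0)$.

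The last three rows follow from Theorems 1–3 and the estimates in B.3.
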